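\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\DW}{\Delta_N^{\mathrm{w}}}

\begin{document}

\begin{center}
\Large\textbf{Detectable Changes in Panel Data with Small Fixed Panel Size:\\ Sharp Boundaries under Weak Stationarity,\\ Strict Stationarity and Independence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We determine which common changes in means can be detected in $N$ independent panels of a fixed length, when the error law is unknown and has only $q$ finite moments. The boundaries hold for arbitrary distributions of the change sizes $\delta_i$ and have no logarithmic gaps. For weakly stationary errors with two moments, the sufficient condition $N^{-1/2}|\sum_i\delta_i|\to\infty$ of Pe\v{s}tov\'a and Pe\v{s}ta turns out to be necessary for every scale invariant test, if the changes are iid and at most $\sqrt N$ in size. Strict stationarity alters the answer: it is then also enough that $N^{-1/2}\sum_i\min(\delta_i^2,|\delta_i|)\to\infty$. Serial independence alters it again. For rare changes of a common size, it multiplies $q$ by the number of observations on the shorter side of the break. One test, which keeps its level for every $N$ under all strictly stationary errors, attains both of the latter boundaries. The exception is a break at the exact midpoint, where no test can do so. The lower bounds hold for a fixed, generic error law.
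\end{quote}

\section{Introduction}\label{sec:intro}
Suppose that $N$ independent panels are observed at $T$ times, where $N$ is large and $T$ is small and fixed. At an unknown common time $\tau$, the mean of the $i$-th panel may move by $\delta_i$. Pe\v{s}tov\'a and Pe\v{s}ta \cite{PP2015,PP2016} construct ratio and CUSUM statistics for this problem. They ask only that the errors be weakly stationary with two moments, and prove consistency if
\begin{equation}\label{PP}
\frac{1}{\sqrt N}\Big|\sum_{i=1}^N\delta_i\Big|\to\infty .
\end{equation}
Their alternative hypothesis is much wider than \eqref{PP}, since changes of opposite signs cancel in the sum. It is natural to ask how much of the alternative is within the reach of any test, and how this depends on what is assumed about the errors. These two questions are answered here.

Later papers on short panels treat regression models \cite{AHHHW} and dependent panels \cite{MPP}, and give sufficient conditions for consistency. Estimation of $\tau$ is studied in \cite{Bai,RPR}, and tests under serial dependence with $T\to\infty$ in \cite{HH,WZLF}. Minimax detection rates are known for Gaussian errors \cite{LGS}. The closest work is that of Li, Chen, Wang and Yu \cite{LCWY}. For independent errors with $q\ge2$ bounded moments, fixed $T$ and at most $n$ changed panels, their minimax rate for $\sum_i\delta_i^2$ is
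\begin{equation}\label{Li}
\min\big\{N^{\max(2/q,\,1/2)},\ n(N/n)^{2/q}\big\}.
\end{equation}
They also obtain sub-Gaussian rates when $\tau$ is at a logarithmic distance from both ends of the panel. The rate \eqref{Li} is a worst case over dates and over vectors of a given length. We find the boundary for each distribution of the changes, and it can lie below \eqref{Li} by a power of $N$. For scalar observations, sparse mixtures are treated in \cite{DJ,AY} with a known error law and in \cite{AW,Huang} with an unknown one.

Several devices are borrowed. Calibration by a time shift appears in \cite{Harris}, and products of mean one factors are familiar from testing by betting \cite{WR}. The lower bounds use the second moment method, as in \cite{LGS}, and the rare remote masses of Bahadur and Savage \cite{BS}. The topological approach to tests for a fixed unknown law follows Dembo and Peres \cite{DP}.

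\section{Panel Change Point Model}\label{sec:model}
Fix $T\ge3$, let $N\ge2$, and consider
\begin{equation}\label{model}
Y_{i,t}=\mu_i+\delta_i\I\{t>\tau\}+e_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T .
\end{equation}
The \emph{null hypothesis} is $H_0:\tau=T$, and under the \emph{alternative} $H_1$ we have $1\le\tau<T$. The levels $\mu_i$ are arbitrary. Accordingly, a \emph{test} is any function, possibly randomized, of the differences $X_{i,t}=Y_{i,t+1}-Y_{i,t}$, $1\le t<T$.

\begin{assump}\label{ass:A1}
\normalfont The vectors $e_i=[e_{i,1},\ldots,e_{i,T}]^\top$ are iid with an unknown law $F$. They satisfy $\E|e_i|^q<\infty$ for a given $q>0$, and are centered if $q\ge1$. The changes $\delta_i$ are independent of each other and of the errors, and their laws may depend on $N$.
\end{assump}

This assumption is in force throughout. It includes deterministic changes. The law $F$ belongs to one of the following classes.
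\begin{itemize}
\item The \emph{weakly stationary} class $\cW_q$, $2\le q<4$. The covariance of $e_{i,s}$ and $e_{i,t}$ depends only on $|t-s|$.
\item The \emph{strictly stationary $\ell$-dependent} class $\cS_{q,\ell}$, $q>0$, $0\le\ell\le T-1$. The vectors $(e_{i,t})_{t<T}$ and $(e_{i,t})_{t>1}$ have the same law, and $(e_{i,s})_{s\le t}$ is independent of $(e_{i,s})_{s>t+\ell}$ for every $t$.
\end{itemize}
Apart from the law concentrated at zero, $\cW_2$ is the model of \cite{PP2016}. The class $\cS_q:=\cS_{q,T-1}$ imposes strict stationarity and no independence at all. The class $\cS_{q,0}$ consists of iid errors. For $\cS_{q,\ell}$ we put
\begin{equation}\label{m}
m=\Big\lceil\frac{\min(\tau,T-\tau)}{\ell+1}\Big\rceil .
\end{equation}
This is the number of observations on the shorter side of the break that can be chosen more than $\ell$ apart. In particular, $m=1$ for $\cS_q$.

The strength of a change is measured differently in the two cases. Let
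\[
A_N(K)=\frac1{\sqrt N}\Big|\sum_{i=1}^N\E\,\delta_i\I\{|\delta_i|\le K\}\Big| .
\]
For $\cW_q$, define
\[
\DW=A_N(N^{1/q})+\sum_{i=1}^N\E\min\big(\delta_i^2N^{-2/q},1\big).
\]
For $\cS_{q,\ell}$, divide the line into cells $I_0=[-\frac12,\frac12]$, $I_j=(j-\frac12,j+\frac12]$ and $I_{-j}=-I_j$, $j\ge1$. Let $n_j=\sum_i\prob(\delta_i\in I_j)$, and define $\Delta_N^{(m)}=S_N+B_N$, where
\begin{align*}
S_N&=A_N(1/2)+\frac1{\sqrt N}\sum_{i=1}^N\E\min(\delta_i^2,1),\\
B_N&=\sum_{j\ne0}\min(n_j,b_j),\qquad b_j=\Big(\frac{|j|^{qm}n_j^2}{N}\Big)^{1/(m+1)} .
\end{align*}
For example, if $q=2$ and the changes are deterministic with $|\delta_i|\le\sqrt N$, then
\[
\DW=\frac{|\sum_i\delta_i|}{\sqrt N}+\frac{\sum_i\delta_i^2}{N},
\qquad
\Delta_N^{(1)}\asymp\frac{|\sum_i\delta_i|+\sum_i\min(\delta_i^2,|\delta_i|)}{\sqrt N}.
\]

\section{Test Statistics and Asymptotic Results}\label{sec:results}
Fix a level $\alpha\in(0,1)$. Let $V_t=\sum_iX_{i,t}^2$, and let $V_{\min}$ and $V_{\max}$ be the extreme values of $V_t$ over $t$. The \emph{moment test} rejects $H_0$ if
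\[
\max_t\Big|\sum_{i=1}^NX_{i,t}\Big|>z\sqrt{V_{\min}}
\qquad\mbox{or}\qquad
V_{\max}-V_{\min}>N^{2/q-1}V_{\min},
\]
where $z$ is the standard normal quantile of order $1-\alpha/(2T)$. This test is \emph{scale invariant}: multiplying all data by a positive constant leaves it unchanged.

Under strict stationarity we combine a non-ratio statistic with a ratio statistic. Let $H$ denote either of the two halves $\{i\le N/2\}$ and $\{i>N/2\}$ of the panels. The non-ratio statistic is
\[
\mathcal K_N=\max_H\max_{t\le T-2}\ \sup_{x}\frac1{\sqrt{|H|}}\Big|\sum_{i\in H}\big(\I\{X_{i,t}\le x\}-\I\{X_{i,t+1}\le x\}\big)\Big| .
\]
The ratio statistic looks for panels in which several differences agree on a value that is unusual in the other panels. For positive integers $p,r,s$ with $s+(2p-1)r\le T$, let
\[
D_i(p,r,s)=\big(Y_{i,s+(p+k)r}-Y_{i,s+kr}\big)_{k=0}^{p-1}.
\]
A \emph{design} consists of a half $H$, two such vectors $D_i=D_i(p,r,s)$ and $D_i'=D_i(p,r,s')$ with $|s-s'|=1$, and one coordinate $D_i^*$ of $D_i'$. Put $\lambda(x)=1/(5\cosh x)$, so that $\sum_{j\in\mathbb Z}\lambda(x-j)\le(1+\pi)/5<1$. For a given design define
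\[
\widehat d_j=\frac1N\sum_{i\notin H}\lambda(D_i^*-j),\qquad
w_j=\min\Big\{1,\ \frac{|j|^{q/2}}{\sqrt N\,\widehat d_j^{\,(p-1)/2}}\Big\},\qquad
u(x)=\sum_{j\ne0}w_j\prod_{k=0}^{p-1}\lambda(x_k-j).
\]
Then $0\le u\le1$. Finally, let
\[
\Lambda=\prod_{i\in H}\Big(1+\frac{u(D_i)-u(D_i')}{8}\Big),
\]
and let $\mathcal L_N$ be the average of $\Lambda$ over all designs. Their number depends only on $T$. Given the weights, $\Lambda$ is the likelihood ratio of a tilted law against the null law, whichever stationary law that is. Thus the whole of $F$ cancels from this ratio.

The \emph{shift test} rejects $H_0$ if
\[
\mathcal K_N>\sqrt{2\log(8T/\alpha)}\qquad\mbox{or}\qquad\mathcal L_N\ge2/\alpha .
\]
It does not use $\tau$, $\ell$, or any information about the changes. For even $T$, the \emph{extended shift test} also includes the designs in which $D_i=D_i(T/2,1,1)$ and $D_i'$ arises from $D_i$ by interchanging $Y_{i,2}$ and $Y_{i,T/2+1}$.

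We begin with the level of the tests.

\begin{theorem}[Under Null]\label{thm:null}
Suppose that $H_0$ holds.
\begin{enumerate}
\item[(a)] For every $F\in\cW_q$, the moment test rejects with probability at most $\alpha+o(1)$.
\item[(b)] For every $N$ and every $F\in\cS_q$, the shift test rejects with probability at most $\alpha$. The same is true of the extended shift test if $F\in\cS_{q,0}$.
\end{enumerate}
\end{theorem}

Their power is governed by the quantities of Section~\ref{sec:model}.

\begin{theorem}[Under Alternative]\label{thm:alt}
Suppose that $H_1$ holds.
\begin{enumerate}
\item[(a)] If $F\in\cW_q$ and $\DW\to\infty$, the moment test is consistent.
\item[(b)] Let $F\in\cS_{q,\ell}$ with $\E|e_1|^q\le M$, and let $m$ be given by \eqref{m}. If $m=1$ or $|T-2\tau|>\ell$, then for every $N$ the shift test satisfies
\begin{equation}\label{power}
\prob(H_0\mbox{ is not rejected})\le C\big(\Delta_N^{(m)}\big)^{-1/2},\qquad C=C(\alpha,T,q,M).
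\end{equation}
\item[(c)] If instead $\ell=0$ and $\tau=T/2$, then \eqref{power} holds for the extended shift test. It holds for the shift test with $m-1$ in place of $m$.
\end{enumerate}
\end{theorem}

Every date $\tau$ is therefore covered for weakly stationary, strictly stationary and iid errors.

\section{Optimality of the Tests}\label{sec:lower}
In this section the $\delta_i$ are iid, with an arbitrary law that may depend on $N$. A competing test is allowed to know this law, as well as $\tau$, $q$ and $\ell$. Write $\alpha_N(F)$ and $\beta_N(F)$ for its rejection probabilities under $H_0$ and $H_1$.

In a minimax lower bound, the error law changes with $N$. Such a bound does not exclude a test that works for each fixed $F$, which is the form of the results in \cite{PP2016}. The following theorems exclude this too.

For a given class, let $\cP$ be the set of its members that have a Lebesgue density, with the distance
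\[
\|F-F'\|=\int(1+|x|^q)\,\mathrm d|F-F'|(x).
\]
It is a closed subset of a weighted $L^1$ space, and hence complete. A statement holds for \emph{generic} $F$ if it holds outside a countable union of nowhere dense subsets of $\cP$. By Baire's theorem, it then holds on a dense subset of $\cP$.

\begin{theorem}[Detection Boundary]\label{thm:lower}
Consider either the class $\cW_q$ with $\liminf_N\DW=0$, or the class $\cS_{q,\ell}$ with $\liminf_N\Delta_N^{(m)}=0$. Then every sequence of tests satisfies
\[
\liminf_{N\to\infty}\beta_N(F)\le\limsup_{N\to\infty}\alpha_N(F)\qquad\mbox{for generic }F .
\]
\end{theorem}

Together, Theorems~\ref{thm:null}--\ref{thm:lower} identify the boundary. If the relevant $\Delta_N$ tends to infinity, the tests of Section~\ref{sec:results} detect the change for every error law in the class. If it tends to zero, no test does. Under weak stationarity, the case of bounded $\Delta_N$ can be settled as well.

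\begin{theorem}[Weak Stationarity]\label{thm:iff}
A scale invariant test that has asymptotic level $\alpha$ and is consistent for every $F\in\cW_q$ exists if and only if $\DW\to\infty$. For $q=2$ and $|\delta_i|\le\sqrt N$, it exists if and only if \eqref{PP} holds in probability.
\end{theorem}

For instance, let every panel move by $+1$ or $-1$ with equal probabilities. No scale invariant test that is valid in the model of \cite{PP2016} detects this change throughout that model. Under strict stationarity, the shift test detects changes $\pm a_N$ as soon as $a_NN^{1/4}\to\infty$.

The shift test is valid under all strictly stationary errors, and it still attains the boundary for iid errors whenever $\tau\ne T/2$. The last theorem shows that its loss at the midpoint is unavoidable.

\begin{theorem}[Break at the Midpoint]\label{thm:mid}
Let $T=2\tau$ and $\liminf_N\Delta_N^{(\tau-1)}=0$. If $\alpha_N(F)\le\alpha$ for all $N$ and all $F\in\cS_q$, then $\liminf_N\beta_N(F)\le\alpha$ for generic $F$ in the class $\cS_{q,0}$.
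\end{theorem}

\section{Examples}\label{sec:examples}
Let each panel change with probability $n/N$, where $n\to\infty$, and let the change have a symmetric random sign. Its size is either equal to $a$ or uniform on $[a,3a]$. Table~\ref{tab} gives a critical size $a^*$ such that $\Delta_N\to\infty$ if $a/a^*\to\infty$, and $\Delta_N\to0$ if $a/a^*\to0$. The entries follow from the definitions. For example, in the uniform case with $a\ge1$, the number of occupied cells is of order $a$ and $n_j$ is of order $n/a$. Hence $B_N\asymp\min\{n,(a^{qm+m-1}n^2/N)^{1/(m+1)}\}$.

\begin{table}[!ht]
\caption{Critical size $a^*$ of a change that affects about $n$ of the $N$ panels}\label{tab}
\begin{center}
\begin{tabular}{lccc}
\toprule
errors & $n\ll\sqrt N$, equal sizes & $n\ll\sqrt N$, uniform sizes & $n\gg\sqrt N$\\
\midrule
$\cW_q$ & $N^{1/q}n^{-1/2}$ & $N^{1/q}n^{-1/2}$ & $N^{1/q}n^{-1/2}$\\
$\cS_q$ & $(N/n^2)^{1/q}$ & $(N/n^2)^{1/q}$ & $(N/n^2)^{1/4}$\\
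$\cS_{q,\ell}$ & $(N/n^2)^{1/(qm)}$ & $(N/n^2)^{1/(qm+m-1)}$ & $(N/n^2)^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Take $T=10$ and $\tau=3$, as in one of the experiments of \cite{PP2016}, with $q=2$, $n=N^{1/4}$ and equal sizes. The critical size is $N^{3/8}$ under weak stationarity, which is also the size required by \eqref{Li}. It falls to $N^{1/4}$ under strict stationarity, to $N^{1/8}$ for $1$-dependent errors, and to $N^{1/12}$ for iid errors.

For iid errors and uniform sizes it is only $N^{1/16}$. To imitate a break, the errors must produce $m$ nearly equal outliers. A law with few moments can favor such coincidences near one value, but not near many values at once.

\section{Conclusions}\label{sec:concl}
For a fixed panel size, the set of detectable changes depends strongly on the meaning given to stationarity. With weak stationarity and two moments, the cancellation in \eqref{PP} is a limitation of the model itself. Strict stationarity removes it, because differences that do not cross the break reveal the law of those that do. A short range of dependence helps further when the changes are rare. Both gains are available to a single test whose level is guaranteed in finite samples, and no covariance structure has to be estimated.

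\subsection{Discussion}
Two cases are not settled here. One is weak stationarity with $q\ge4$. The other is the range $\ell\ge1$, $m\ge2$, $|T-2\tau|\le\ell$, where Theorem~\ref{thm:lower} applies but we do not give a matching test.

The critical values are conservative, and the constants have not been optimized. The weights $w_j$ involve $q$ and a unit of measurement, although the level of the shift test depends on neither choice. Independence across panels is used throughout.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
(a) The $X_{i,t}$ have mean zero and a common variance. If it is zero, the test never rejects. Otherwise $V_{\min}/N$ converges to this variance. By the central limit theorem and a union bound, the first rejection event has probability at most $\alpha+o(1)$. The variables $X_{i,t}^2-X_{i,s}^2$ are centered and have a finite moment of order $q/2\in[1,2)$. The Marcinkiewicz--Zygmund law of large numbers gives
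\begin{equation}\label{MZ}
V_t-V_s=o_{\prob}(N^{2/q}).
\end{equation}
So the probability of the second rejection event tends to zero.

(b) All $X_{i,t}$ have the same distribution function. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, each of the $2(T-1)$ empirical distribution functions in $\mathcal K_N$ deviates from it by more than $y/\sqrt{|H|}$ with probability at most $2e^{-2y^2}$. Taking $2y^2=\log(8T/\alpha)$ shows that $\mathcal K_N$ rejects with probability at most $\alpha/2$.

In every design, $D_i$ and $D_i'$ have the same law. This follows from stationarity, or from exchangeability for the additional designs. Given the panels outside $H$, the factors of $\Lambda$ are thus independent and positive with mean one. Hence $\E\mathcal L_N=1$, and $\prob(\mathcal L_N\ge2/\alpha)\le\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}(a)]
Put $K=N^{1/q}\le\sqrt N$, $\omega_N=\sum_i\E\min(\delta_i^2/K^2,1)$ and $|\delta|^2=\sum_i\delta_i^2$. We first show that
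\begin{equation}\label{real}
\max\Big\{N^{-1/2}\Big|\sum_i\delta_i\Big|,\ |\delta|/K\Big\}\xrightarrow{\ \prob\ }\infty .
\end{equation}
By passing to subsequences, we may assume that either $\omega_N\to\infty$, or $\omega_N$ is bounded and $A_N(K)\to\infty$. In the first case, $\sum_i\min(\delta_i^2/K^2,1)$ has mean $\omega_N$ and variance at most $\omega_N$, so $|\delta|/K$ diverges. In the second case, $\sum_i\delta_i\I\{|\delta_i|\le K\}$ has variance $O(N)$, and the number of $i$ with $|\delta_i|>K$ is $O_\prob(1)$. Applying the Cauchy--Schwarz inequality to these terms gives
\[
A_N(K)\le N^{-1/2}\Big|\sum_i\delta_i\Big|+O_\prob(1)\,|\delta|/K+O_\prob(1),
\]
and \eqref{real} follows.

Choose $t\ne\tau$. Then $V_{\min}\le V_t=O_\prob(N)$, so the two thresholds of the test are $O_\prob(\sqrt N)$ and $O_\prob(K^2)$. By \eqref{MZ}, applied to the errors, and by Chebyshev's inequality given the changes,
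\[
\sum_iX_{i,\tau}=\sum_i\delta_i+O_\prob(\sqrt N),\qquad
V_\tau-V_t=|\delta|^2+O_\prob(1)\,|\delta|+o_\prob(K^2).
\]
In view of \eqref{real}, one of the thresholds is exceeded with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}(b) and (c)]
Positive constants $c,C$ depend only on $\alpha,T,q,M$. Write $\Delta=\Delta_N^{(m)}$, which we may assume to be larger than any given constant. For the last assertion of (c), let $m$ stand for $\tau-1$ throughout.

\emph{Step 1: choice of the design.} Define $S^H,B^H,n_j^H,b_j^H$ as in Section~\ref{sec:model}, with the sums over $i$ restricted to $H$ and the same $N$. The function $x\mapsto\min\{x,(|j|^{qm}x^2/N)^{1/(m+1)}\}$ is concave and vanishes at zero, so it is subadditive. We can therefore fix $H$ with
\begin{equation}\label{half}
S^H+B^H\ge\Delta/2 .
\end{equation}
Take $p=m$, and choose the rest of the design as follows.
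\begin{itemize}
\item If $m=1$, take $r=1$, $s=\tau$ and an admissible $s'=\tau\pm1$.
\item If $m\ge2$ and $T-2\tau>\ell$, take $r=\ell+1$, $s=\tau-(m-1)r$ and $s'=s+1$. Then $s\ge1$, and the last time used is $\tau+mr+1\le2\tau+\ell+1\le T$.
\item If $m\ge2$ and $2\tau-T>\ell$, take the mirror image: $r=\ell+1$, $s=\tau+1-mr$ and $s'=s-1$.
\item In (c), take an additional design for the extended test. For the shift test, take $r=1$, $s=2$ and $s'=3$.
\end{itemize}
In each case, all $m$ differences in $D_i$ cross the break, whereas only some number $k<m$ of those in $D_i'$ do. Let $D_i^*$ be one that does not. The error parts of the coordinates of $D_i$ are iid copies of a variable $\xi$ with $\E|\xi|^q\le C$. The same holds for $D_i'$, with the same $\xi$. For $m=1$ this is stationarity. For $m\ge2$ it holds because the $2m$ times involved are more than $\ell$ apart.

\emph{Step 2: the case $S^H\ge\sqrt\Delta$.} Let $\eta,\eta'$ be independent copies of $e_{1,2}-e_{1,1}$, with characteristic function $\varphi$. Let $\delta$ be independent of them, with the average of the laws of $\delta_i$, $i\in H$. Let $\kappa$ be the Kolmogorov distance between $\eta$ and $\eta+\delta$. For a smooth bounded $f$, integration by parts gives
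\[
|\E f(\eta+\delta)-\E f(\eta)|\le\kappa\int|f'| .
\]
First take $f(x)=\E\exp\{-(x-\eta')^2/2\}$. The moment bound gives $|\varphi(y)|\ge1/2$ for $|y|\le c$. With $\Phi$ the standard normal distribution function, we obtain
\[
2\kappa\ge\E\int(1-\cos y\delta)\,|\varphi(y)|^2\,\mathrm d\Phi(y)\ge c\,\E\min(\delta^2,1).
\]
Next take $f=\arctan$. By Taylor's formula and boundedness of $f$,
\[
\E f(\eta+\delta)-\E f(\eta)=\E(1+\eta^2)^{-1}\cdot\E\,\delta\I\{\delta\in I_0\}+O\big(\E\min(\delta^2,1)\big),
\]
where $\E(1+\eta^2)^{-1}\ge c$. The two displays imply $\sqrt{|H|}\,\kappa\ge cS^H$.

Consequently, one of the normalized sums in $\mathcal K_N$ that compare $X_{i,\tau}$ with a neighboring difference has a mean of absolute value at least $c\sqrt\Delta$. Its variance is at most one. So $\mathcal K_N$ fails to reject with probability at most $C/\Delta$. From now on, assume that $S^H<\sqrt\Delta$.

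\emph{Step 3: the weights.} Put
\[
d_j(x)=\E\lambda(\xi+x-j),\qquad d_j=d_j(0),\qquad\Omega=\sum_{j\ne0}w_j^2d_j^m .
\]
Since $\sum_j|j|^q\lambda(x-j)\le C(1+|x|^q)$, we have $\sum_j|j|^qd_j\le C$. We claim that
\begin{equation}\label{weights}
\E\Big(N\Omega+\sum_j|j|^q\widehat d_j\Big)\le C .
\end{equation}
As $\E\widehat d_j\le d_j$, it suffices to show that $\E Nw_j^2\le C|j|^qd_j^{1-m}$. This is immediate for $m=1$. For $m\ge2$, let $Q=N\widehat d_j$. Then
\[
Nw_j^2\le|j|^q\Big(\frac{2N}{1+Q}\Big)^{m-1}.
\]
Indeed, if $Q\ge1$, this follows from the definition of $w_j$. If $Q<1$, the right side is at least $N$. Now $Q$ is a sum of independent variables in $[0,1]$, and $\E Q\ge Nd_j/3$. Chernoff's inequality for the event $Q<\E Q/2$ gives
\[
\E(1+Q)^{1-m}\le(\E Q/2)^{1-m}+e^{-\E Q/8}\le C(Nd_j)^{1-m}.
\]
This proves \eqref{weights}.

Moreover, for every $j\ne0$,
\begin{equation}\label{young}
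n_j^Hw_j+|j|^q\widehat d_j\ge\min(n_j^H,b_j^H).
\end{equation}
This is clear if $w_j=1$ or $|j|^q\widehat d_j\ge b_j^H$. Otherwise,
\[
n_j^Hw_j\ge n_j^H|j|^{qm/2}N^{-1/2}(b_j^H)^{-(m-1)/2}=b_j^H .
\]

\emph{Step 4: one factor of $\Lambda$.} Condition on the panels outside $H$, and fix $i\in H$. Let $\E_x$ denote expectation given also $\delta_i=x$, and put $Z=u(D_i)-u(D_i')$. By Step~1,
\[
\E_xu(D_i)=\psi(x):=\sum_{j\ne0}w_jd_j(x)^m,\qquad
\E_xu(D_i')=\widetilde\psi(x):=\sum_{j\ne0}w_jd_j(x)^kd_j^{m-k}.
\]
The Cauchy--Schwarz inequality gives $\psi(0)=\widetilde\psi(0)\le\sqrt\Omega$. Since $|Z|\le1$,
\[
h(x):=\E_x(1+Z/8)^{-1}-1\le-\tfrac18\big(\psi(x)-\widetilde\psi(x)\big)+\tfrac1{56}\E_xZ^2 .
\]
The function $\lambda$ satisfies $|\lambda'|\le\lambda$, $|\lambda''|\le\lambda$ and $\lambda(x+y)\le e^{|y|}\lambda(x)$. Each $d_j(\cdot)$ inherits these properties.

Let $x\in I_0$. On this interval, the first two derivatives of $\psi-\widetilde\psi$ are bounded by $C\sqrt\Omega$. The Cauchy--Schwarz inequality also gives $u(y)^2\le\sum_jw_j^2\prod_l\lambda(y_l-j)$, so that $\E_xZ^2\le C\Omega$. Hence there is a number $\vartheta$, not depending on $x$ or $i$, such that $|\vartheta|\le C\sqrt\Omega$ and
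\begin{equation}\label{small}
h(x)\le\vartheta x+C\sqrt\Omega\,x^2+C\Omega,\qquad x\in I_0 .
\end{equation}

Let $x\in I_j$ with $j\ne0$. As $0\le u\le1$, we have $\E_xZ^2\le\psi(x)+\widetilde\psi(x)$. For $a,b\ge0$ and $k<m$, one has $a^kb^{m-k}\le a^m/2+2^mb^m$, as is seen by comparing $b$ with $a/2$. Thus $\widetilde\psi(x)\le\psi(x)/2+2^m\sqrt\Omega$. Furthermore, $d_j(x)\ge e^{-1/2}\E\lambda(\xi)\ge c$, whence $\psi(x)\ge cw_j$. Altogether,
\begin{equation}\label{big}
h(x)\le-\tfrac1{28}\psi(x)+C\sqrt\Omega\le-cw_j+C\sqrt\Omega,\qquad x\in I_j .
\end{equation}

\emph{Step 5: conclusion.} Multiply over $i\in H$. By \eqref{young}--\eqref{big} and the bound $\prob(\delta_i\notin I_0)\le4\E\min(\delta_i^2,1)$, the conditional expectation of $\Lambda^{-1}$ is at most
\[
\exp\Big\{C\sqrt{N\Omega}\,S^H+CN\Omega-c\Big(B^H-\sum_j|j|^q\widehat d_j\Big)\Big\}.
\]
By \eqref{weights}, we have $N\Omega+\sum_j|j|^q\widehat d_j\le\sqrt\Delta$ outside an event of probability at most $C/\sqrt\Delta$. When this inequality holds, \eqref{half} shows that the exponent is at most $C\Delta^{3/4}-c\Delta$. Since $\mathcal L_N\ge c\Lambda$, Markov's inequality for $\Lambda^{-1}$ yields \eqref{power}.
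\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants may now depend on the fixed laws under consideration. We work along a subsequence on which the relevant $\Delta_N$ tends to zero. Write $v=(\I\{t>\tau\})_{t=1}^T$.

\emph{Step 1: reduction.} Let $F$ have a density. The distance $\|\cdot\|$ between $F$ and its translate by $x$ tends to zero as $x\to0$, and is at most $C(1+|x|^q)$. For every $\epsilon>0$, it is therefore at most $\epsilon+C_\epsilon|x|^q$. If $F*U$ denotes the law obtained by adding an independent vector $U$, it follows that
\begin{equation}\label{cont}
\|F*U-F\|\le\epsilon+C_\epsilon\E|U|^q .
\end{equation}
Each of our classes is closed under convolution. By \eqref{cont}, the laws $F_0=F*\mathsf N(0,\gamma^2\mathbf I)$ with $F\in\cP$ and $\gamma>0$ are dense in $\cP$.

For each such $F_0$ we construct $F_N,F_N'\in\cP$, both converging to $F_0$, with the following property. The total variation distance between the data under $H_0$ with errors $F_N$ and the data under $H_1$ with errors $F_N'$ tends to zero. In particular, $\beta_N(F_N')-\alpha_N(F_N)\to0$.

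This suffices. The functions $\alpha_N$ and $\beta_N$ are continuous on $\cP$. So for rational $x<y$ and an integer $N_0$, the set
\[
\{F:\ \alpha_N(F)\le x\mbox{ and }\beta_N(F)\ge y\mbox{ for all }N\ge N_0\}
\]
is closed. By the construction, no $F_0$ is an interior point of it, so it is nowhere dense. These countably many sets cover all $F$ for which the assertion fails.

\emph{Step 2: weak stationarity.} For later use, we consider the changes $a\delta_i$ with $0<a\le1$, and assume only that $\Delta:=\DW\le N/2$. Let $K=N^{1/q}$, so that $\prob(|\delta_1|>K)\le\Delta/N$. Let $\delta$ have the law of $\delta_1$ conditioned on $|\delta_1|\le K$, and let $\sigma_N^2$ be its variance. Then
\[
\sqrt N\,|\E\delta|\le2\Delta,\qquad\sigma_N^2\le2K^2\Delta/N .
\]
Independently of $\delta$ and of each other, take a Bernoulli variable $\varepsilon$ with mean $a^2\sigma_N^2/K^2$ and a vector $\Gamma\sim\mathsf N(0,T\mathbf I-vv^\top)$. Set
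\[
U=a(\delta-\E\delta)v+K\varepsilon\Gamma,\qquad F_N=F_0*U,\qquad F_N'=F_0 .
\]
The vector $U$ is centered with covariance matrix $a^2\sigma_N^2T\mathbf I$. Hence $F_N\in\cW_q$, and
\begin{equation}\label{U}
\E|U|^q\le Ca^2K^{q-2}\sigma_N^2\le Ca^2\Delta .
\end{equation}
Start from $N$ panels without a break and with errors $F_N$. Deleting the terms $K\varepsilon\Gamma$ alters the sample with probability at most $2a^2\Delta$. Adding $a(\E\delta)v$ to every panel then moves its law by at most $a\sqrt{NT}\,|\E\delta|/\gamma$ in total variation, because $F_0$ has a Gaussian component. The result is a sample under $H_1$ with errors $F_0$ and changes distributed as $a\delta$. Thus the total variation distance between these two samples is at most
\begin{equation}\label{TV}
Ca\Delta .
\end{equation}
Removing the conditioning costs at most a further $\Delta$. With $a=1$ and $\Delta\to0$, the bounds \eqref{cont}--\eqref{TV} give the required property.

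\emph{Step 3: strict stationarity.} Let $\mathcal J=\{j\ne0:b_j<n_j\}$. Replace by zero every $\delta_i$ that lies in a cell $I_j$ with $j\notin\mathcal J\cup\{0\}$. This alters the sample with probability at most $B_N$. For $j\ne0$ put
\[
\pi_j=|j|^{-q}\big(b_j\I\{j\in\mathcal J\}+b_{-j}\I\{-j\in\mathcal J\}\big).
\]
Then $\pi_j=\pi_{-j}$, and the definition of $b_j$ gives
\begin{equation}\label{pi}
\sum_{j\ne0}|j|^q\pi_j\le2B_N,\qquad
\sum_{j\in\mathcal J}\frac{n_j^2}{N\pi_j^m}\le\sum_{j\in\mathcal J}b_j\le B_N .
\end{equation}
We may assume that $B_N\le1/2$, so that $\sum_j\pi_j\le1$. Let $\nu_{s,j}$, $s\in\mathbb Z$, $j\ne0$, be independent Poisson variables with means $\pi_j$. Define
\[
U_t=\sum_{s=t-\ell}^{t}\ \sum_{j\ne0}j\,\nu_{s,j},\qquad F_N=F_N'=F_0*(U_1,\ldots,U_T).
\]
The sequence $U_t$ is symmetric, stationary and $\ell$-dependent. Each inner sum is compound Poisson with rate at most one. Conditioning on its number of jumps shows that its $q$-th absolute moment is at most $C\sum_j|j|^q\pi_j$. So $F_N\in\cS_{q,\ell}$, and $F_N\to F_0$ by \eqref{cont} and \eqref{pi}.

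We compare the hypotheses through the counts $\nu$ and the Gaussian component $\zeta\sim\mathsf N(0,\gamma^2\mathbf I)$ of one panel. Write a change as $\delta=j+\rho$, where $\delta\in I_j$. The remainder $\rho$ is produced by replacing $\zeta$ with $\zeta+\rho v$. If $j\ne0$, the integer part is produced by adding one to each of $m$ counts. If $T-\tau\le\tau$, these are the counts $\nu_{s,j}$ with
\[
s=\tau+1+k(\ell+1),\qquad0\le k<m,
\]
which adds $j$ at all times $\tau<t\le T$. Otherwise, they are the counts $\nu_{s,-j}$ with $s=\tau-\ell-k(\ell+1)$, $0\le k<m$. This adds $-j$ at all times $1\le t\le\tau$, with the same effect on the differences. Hence the observed differences are the same function of $(\zeta,\nu)$ and of the independent remaining error under both hypotheses.

For a Poisson variable $\nu$ with mean $\pi_j$, the law of $\nu+1$ has density $\nu/\pi_j$ with respect to that of $\nu$. This density has mean one and second moment $1+1/\pi_j$. Let $L_\delta$ be the likelihood ratio of $(\zeta,\nu)$ given the change $\delta$. With $\theta=|v|^2/\gamma^2$, the null expectation of a product of two such ratios is
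\[
\E_0L_\delta L_{\delta'}=e^{\theta\rho\rho'}\times
\begin{cases}(1+1/\pi_j)^m,&j=j'\ne0,\\ 1,&\mbox{otherwise.}\end{cases}
\]
Average this over independent $\delta$ and $\delta'$. We have $|\rho|\le1/2$, $\pi_j\le1$ and $|\E\rho|+\E\rho^2\le5S_N/\sqrt N$. By \eqref{pi}, the chi-square divergence for one panel satisfies
\begin{equation}\label{chi}
\chi^2\le C\Big\{(\E\rho)^2+(\E\rho^2)^2+\sum_{j\in\mathcal J}\frac{n_j^2}{N^2\pi_j^m}\Big\}\le\frac{C(S_N^2+B_N)}{N}.
\end{equation}
For $N$ panels, the divergence is $(1+\chi^2)^N-1$, which tends to zero. So does the total variation distance between the observed samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If $\DW\to\infty$, the moment test has the stated properties. Conversely, suppose that $\DW\le\Delta_0<\infty$ along a subsequence. Consider a scale invariant test with asymptotic level $\alpha$ on $\cW_q$, and fix $\alpha'\in(\alpha,1)$. The closed sets
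\[
\{F\in\cP:\ \alpha_N(F)\le\alpha'\mbox{ for all }N\ge N_0\},\qquad N_0=2,3,\ldots,
\]
cover $\cP$. By Baire's theorem, one of them contains a neighborhood of a law $F_0$ with a Gaussian component.

Apply Step~2 of the preceding proof. By \eqref{cont} and \eqref{U}, we can fix $a>0$ so small that $F_N$ lies in this neighborhood for all large $N$ of the subsequence. We can also make the bound \eqref{TV} smaller than $(1-\alpha')/2$. Under errors $F_0$ and changes $a\delta_i$, and given $\max_i|\delta_i|\le N^{1/q}$, the test then accepts $H_0$ with probability at least $(1-\alpha')/2$. The conditioning event has probability at least $(1-\Delta_0/N)^N$, which tends to $e^{-\Delta_0}$. So the test is not consistent in this model. Dividing the data by $a$ leaves the test unchanged, restores the changes $\delta_i$, and turns $F_0$ into another fixed member of $\cW_q$. This proves the first assertion.

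Now let $q=2$ and $|\delta_i|\le\sqrt N$. The sum $N^{-1/2}\sum_i\delta_i$ has terms bounded by one. Its mean has absolute value $A=A_N(\sqrt N)$, its variance is $\sigma_N^2$, and
\[
\DW=A+A^2/N+\sigma_N^2 .
\]
Along a subsequence with bounded $\DW$, the sum is tight, so \eqref{PP} fails. Suppose that $\DW\to\infty$. Along a subsequence with $\sigma_N\to\infty$, the central limit theorem shows that the probability of any bounded interval tends to zero. Along a subsequence with bounded $\sigma_N$, we have $A\to\infty$, and Chebyshev's inequality gives the same conclusion. Hence \eqref{PP} holds in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
Pass to a subsequence on which $\Delta_N^{(\tau-1)}\to0$. Take $F_0$ and $F_N$ from Step~3 of the proof of Theorem~\ref{thm:lower}, with $\ell=0$ and with the intensities $\pi_j$ computed for $m=\tau-1$. Let $P_N$ be the null law of all observed differences under $F_N$. Let $\mathsf K_t$ be the Markov kernel that adds independent copies of $\delta_1$ to the $t$-th differences of the $N$ panels. The law under $H_1$ is $\mathsf K_\tau P_N$.

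A break at $t\ne\tau$ requires only $\min(t,T-t)\le\tau-1$ counts to be raised. The bound \eqref{chi} therefore applies to it, and $\mathsf K_tP_N$ is within $o(1)$ of $P_N$ in total variation. The kernels commute and do not increase this distance. It follows that $\mathsf K_\tau P_N$ is within $o(1)$ of
\[
P_N^*=\mathsf K_1\cdots\mathsf K_{T-1}P_N .
\]

Under $P_N^*$, the differences in one panel are consecutive terms of the stationary sequence $\eta_t=e_{t+1}-e_t+\delta_t'$. Here $(e_t)$ and $(\delta_t')$ are independent iid sequences. Form the partial sums of $\eta_t$, and reset them to zero every $L$ steps, with an independent uniform phase. The resulting sequence is stationary, and its first $T-1$ differences agree with the $\eta_t$ with probability at least $1-T/L$. Truncating it at a high level and subtracting the mean gives an error law in $\cS_q$.

Thus, for fixed $N$, the law $P_N^*$ is a total variation limit of null laws, and the test rejects under it with probability at most $\alpha$. Consequently $\beta_N(F_N)\le\alpha+o(1)$. Since $F_N\to F_0$ and the laws $F_0$ are dense, the closed sets $\{F:\beta_N(F)\ge y\mbox{ for all }N\ge N_0\}$ are nowhere dense for all rational $y>\alpha$ and all $N_0$. This proves the theorem.
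\end{proof}

\end{document}
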